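\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}

\title{Certifying Simplified Observation Models in Continuous POMDP Planning with Instance-Optimal Bounds and Near-Optimal Offline Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planners for partially observable Markov decision processes (POMDPs) often replace an expensive observation model by a cheaper one. Lev-Yehudi, Barenboim and Indelman bounded the resulting value error by a sum of local total variation distances estimated offline. We construct a new bound from the same kind of offline samples. For every problem and policy, it is within an absolute constant of the best bound deducible from statewise divergences, simulated trajectories and reward ranges. At horizon $L$, it can be smaller than both the total variation bound and the Hellinger bound by a factor of order $\sqrt L$. For finite action spaces, $\tilde O(LB/\varepsilon)$ offline queries give this guarantee for all policies simultaneously, with additive error $\varepsilon$ times the range of the return. Here $B$ bounds the transition density relative to the offline proposal. We prove that $\Omega(LB/\varepsilon)$ queries are necessary. The expensive model is never accessed online.
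\end{abstract}

\section{Introduction}

Online solvers for continuous POMDPs, such as PFT-DPW \cite{SK}, call the observation model many times per decision. When that model is a large neural network, it is natural to plan with a simpler one. The planner then needs to know how far its computed value may be from the true value.

Lev-Yehudi, Barenboim and Indelman \cite{LBI} gave such a certificate. They evaluate the total variation (TV) distance between the two models at states sampled offline, and add up reweighted evaluations along simulated trajectories. Their main result, Corollary 3 of \cite{LBI}, says that this sum bounds the value error with high probability, up to sampling terms.

We address two questions about that result. How small can a certificate based on such local information be? How many queries to the expensive model does it require? We answer the first up to an absolute constant and the second up to a logarithm.

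\subsection{Contribution}

\begin{itemize}
\item We derive a bound $\Psi$ that a planner can track as a secondary reward, using one extra scalar per particle.
\item We prove that, on every instance, $\Psi$ is within an absolute constant of every valid bound that uses only statewise divergences, the transition model, the simplified state-action trajectory law and the reward ranges (Theorem~\ref{thm:opt}).
\item Our main result, Theorem~\ref{thm:main} with Corollary~\ref{cor:joint}, retains both validity and optimality with $\tilde O(LB/\varepsilon)$ offline observations, for all policies at once. In the undiscounted case, the analysis of \cite{LBI} requires at least order $L^2B^2/\varepsilon^2$ offline states, each with an exactly known TV distance.
\item We prove that order $LB/\varepsilon$ queries are necessary, even if they are chosen adaptively (Theorem~\ref{thm:lower}).
\end{itemize}

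\subsection{Related Work}

\paragraph{Planning With Simplified or Perturbed Models}
The sampling guarantee of \cite{LBI} builds on the particle-belief analysis of Lim et al.\ \cite{Lim}. Pariente and Indelman \cite{PI} extend model simplification to CVaR objectives. Kraske et al.\ \cite{Kraske} study how much observation perturbation a policy tolerates, and Caduri Kalif and Indelman \cite{KI} plan against TV balls of models. Lobel and Parr \cite{LP} give the worst-case optimal simulation lemma under a uniform TV bound. Our benchmark depends on the instance and the policy, and allows all statewise divergences.

\paragraph{Distances Between Trajectory Laws}
Square-root accumulation of Hellinger errors is known; see Kabanov, Liptser and Shiryaev \cite{KLS} and Foster et al.\ \cite{FHQR}. The closest two-sided result is that of Avital, Kontorovich, Vershynin and Zou \cite{AKVZ}, who characterize the TV distance between product measures up to constants. Smirnov \cite{Smirnov} independently treated Bernoulli products. Our Lemma~\ref{lem:product} is a lower bound of this kind and is not claimed as new. POMDP trajectories are not products, since observations determine which states are visited. Section~\ref{sec:examples} shows that local information then cannot determine the actual distance up to a constant.

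Our proofs borrow several ideas. Treating small and large increments differently goes back to Davis \cite{Davis}, and our lower bound uses a decoupled tangent sequence \cite{PG}. Our potential is dual to the Bernoulli log-Laplace transform used by Catoni \cite{Catoni}. Its tuning resembles AdaHedge \cite{Ada}.

\section{Preliminaries}

Consider a POMDP $\langle\mathcal X,\A,\mathcal Z,p_T,p_Z,r,\gamma,L,b_0\rangle$ on standard Borel spaces, with $\gamma\in(0,1]$. The initial state is $x_0\sim b_0$. For $1\le s\le L$, we draw $x_s\sim p_T(\cdot\mid x_{s-1},a_{s-1})$ and $z_s\sim p_Z(\cdot\mid x_s)$. The simplified observation model is $q_Z$. Both observation models are jointly measurable densities with respect to one $\sigma$-finite measure. Their supports may differ.

A policy $\pi$ draws $a_s$ given the history $(a_{0:s-1},z_{1:s})$. Write $\Prob_p,\E_p$ and $\Prob_q,\E_q$ for the trajectory law and expectation when the same policy runs under $p_Z$ and $q_Z$. Its original value is
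\[
V^{\pi,p_Z}=\E_p\sum_{i=0}^L\gamma^i r_i(x_i,a_i),
\]
and $V^{\pi,q_Z}$ is defined with $\E_q$. An action value is the value of a policy with a prescribed first action, so all results apply to action values.

Let $\F_s=\sigma(x_{0:s},z_{1:s},a_{0:s})$. We use $\TV(P,Q)=\sup_E|P(E)-Q(E)|$ and natural logarithms.

\section{Methodology}

\subsection{Problem Formulation}

We use two assumptions. The second is needed only for estimation.
\begin{enumerate}
\item[i.] The discounted reward $\gamma^ir_i$ takes values in a known interval $[c_i,c_i+R_i]$. Put $R=\sum_{i=0}^LR_i$.
\item[ii.] The models can be sampled and their densities evaluated, with $p_Z$ available only offline. A proposal density $Q_0$ satisfies $p_T(x'\mid x,a)\le BQ_0(x')$ for all $x,a,x'$. In particular, $B\ge1$.
\end{enumerate}
The concentration bound of \cite{LBI} uses the same ratio $B$.

Let $T_i$ be the TV distance between $\Prob_p$ and $\Prob_q$ on $\F_i$. Then
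\begin{equation}\label{eq:gap}
|V^{\pi,p_Z}-V^{\pi,q_Z}|\le\sum_{i=1}^LR_iT_i,
\end{equation}
and equality is attainable if rewards may depend on the whole past trajectory. For $|r_i|\le R_i^{\max}$, the bound of \cite{LBI} is
\[
\Phi^\pi=\sum_{s=1}^L\Big(\sum_{i=s}^L\gamma^{i-s}R_i^{\max}\Big)\E_q\Delta_Z(x_s),
\qquad
\Delta_Z(x)=\int|p_Z(z\mid x)-q_Z(z\mid x)|\,dz.
\]
When comparing with $\Phi^\pi$, we take $R_i=2\gamma^iR_i^{\max}$.

\subsection{Bound for a Simplified Observation Model}

With the convention $0/0=0$, define
\[
v(x,z)=\frac{p_Z(z\mid x)-q_Z(z\mid x)}{p_Z(z\mid x)+q_Z(z\mid x)},\qquad u(x,z)=|v(x,z)|.
\]
The \emph{profile} at $x$ is the law of $v(x,z)$ for $z\sim\frac12(p_Z+q_Z)(\cdot\mid x)$. It determines every $f$-divergence between the two models at $x$. The offline routine of \cite{LBI} already samples $u$, but keeps only an estimate of $\Delta_Z(x)=2\E u$.

Let $\nu_{x,a}$ be the law of $(x',z)$ when $x'\sim p_T(\cdot\mid x,a)$ and $z\sim\frac12(p_Z+q_Z)(\cdot\mid x')$. For a \emph{tolerance} $\lambda\in[0,4]$, set
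\begin{gather*}
\phi_\lambda(u)=2\min\{u,(1+1/\lambda)u^2\},\qquad\phi_0(u)=2u,\\
\mu_\lambda(x,a)=\E_{\nu_{x,a}}\phi_\lambda(u),\qquad
m_\lambda=\min\{\mu_0/2,\mu_\lambda\}.
\end{gather*}
These functions are continuous and nonincreasing in $\lambda$. They charge small discrepancies quadratically and large ones linearly.

The TV distance is the expectation of $(1-\ell)_+$, where $\ell$ is a likelihood ratio. We smooth this function with a log-uniform factor of mean one:
\[
f_\lambda(\ell)=\int_0^1(1-\ell W_\lambda(g))_+\,dg,\qquad
W_\lambda(g)=\frac{\lambda e^{\lambda g}}{e^\lambda-1},\qquad W_0=1.
\]
All proofs are in the appendix.

\begin{lemma}\label{lem:potential}
Let $\ell\ge0$ and $0\le\lambda\le\lambda'\le4$.
\begin{enumerate}
\item[(a)] $(1-\ell)_+\le f_\lambda(\ell)\le f_{\lambda'}(\ell)\le f_\lambda(\ell)+(\lambda'-\lambda)/8$.
\item[(b)] If $x'\sim p_T(\cdot\mid x,a)$, $z\sim q_Z(\cdot\mid x')$ and $\rho=p_Z(z\mid x')/q_Z(z\mid x')$, then
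$\E f_\lambda(\ell\rho)\le f_\lambda(\ell)+m_\lambda(x,a)$.
\end{enumerate}
\end{lemma}

The increment bound in (b) does not depend on $\ell$. The planner therefore never needs the likelihood ratio of its own trajectory.

A \emph{schedule} is a sequence $0=\lambda_0\le\lambda_1\le\dots\le\lambda_L\le4$ in which $\lambda_s$ is $\F_{s-1}$-measurable.

\begin{theorem}\label{thm:schedule}
For every policy, schedule, $i\le L$ and stopping time $\sigma\le i$,
\begin{equation}\label{eq:schedule}
T_i\le\E_q\Big[\frac{\lambda_\sigma}{8}+\sum_{s=1}^{\sigma}m_{\lambda_s}(x_{s-1},a_{s-1})+\one\{\sigma<i\}\Big].
\end{equation}
\end{theorem}

Taking $\lambda\equiv0$ and $\sigma=i$ in \eqref{eq:schedule}, and substituting in \eqref{eq:gap}, gives a bound no larger than $\Phi^\pi$.

\subsection{A Self-Tuned Local Bound and Its Optimality}

The appropriate tolerance differs between trajectories. We keep it proportional to the bound accumulated so far. Let $\Gamma_0=0$ and
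\begin{equation}\label{eq:update}
\Gamma_s=\max\{g\in[\Gamma_{s-1},1]:\ g\le\Gamma_{s-1}+2m_{4g}(x_{s-1},a_{s-1})\}.
\end{equation}
The function $g\mapsto g-2m_{4g}$ is continuous and strictly increasing. Hence the maximum exists, is $\F_{s-1}$-measurable, and satisfies the constraint with equality whenever $\Gamma_s<1$. Define
\begin{equation}\label{eq:psi}
\psi_i=\Gamma_i+\one\{\Gamma_i=1\}\le2\Gamma_i,\qquad
\Psi^\pi=\sum_{i=1}^LR_i\,\E_q\psi_i.
\end{equation}
Thus $\Psi^\pi$ is the value of a secondary reward on the augmented state $(x_i,\Gamma_i)$.

\begin{corollary}\label{cor:valid}
For every policy, $T_i\le\E_q\psi_i$ and $|V^{\pi,p_Z}-V^{\pi,q_Z}|\le\Psi^\pi$.
\end{corollary}

Since $m_\lambda\le\mu_0/2$, we always have $\Psi^\pi\le4\Phi^\pi$. One may also report the smaller of the two bounds.

To state optimality, we specify which problems a local bound cannot distinguish. A \emph{problem} consists of a POMDP, a simplified model and a policy. A second problem with the same horizon is a \emph{lift} of the first if there are measurable maps from its states and actions to those of the first such that:
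\begin{enumerate}
\item its transition kernel projects to $p_T$;
\item each state has the same profile as its image;
\item its simplified state-action trajectory law projects to that of the first problem;
\item its discounted rewards lie in the same intervals $[c_i,c_i+R_i]$.
\end{enumerate}
Let $\Psi_*^\pi$ be the supremum of the absolute value gap over all lifts. Any valid bound that is unchanged by lifting is at least $\Psi_*^\pi$. This includes $\Phi^\pi$ and every bound that combines statewise $f$-divergences along simplified trajectories and uses rewards only through their ranges.

\begin{theorem}[Instance optimality]\label{thm:opt}
For every problem,
\begin{equation}\label{eq:opt}
\Psi_*^\pi\le\Psi^\pi\le128\,\Psi_*^\pi.
\end{equation}
Moreover, with $0\log(e/0)=0$,
\begin{equation}\label{eq:log}
\sum_{i=1}^LR_iT_i\le\Psi^\pi\le500\sum_{i=1}^LR_iT_i\log(e/T_i).
\end{equation}
\end{theorem}

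Inequality \eqref{eq:log} compares the bound with the actual trajectory distances of the given problem. Section~\ref{sec:examples} shows that its logarithm is unavoidable.

\subsection{Online Estimator of the Local Bound}

Offline, draw $N$ independent pairs $x_n^\Delta\sim Q_0$ and $z_n^\Delta\sim\frac12(p_Z+q_Z)(\cdot\mid x_n^\Delta)$. Store the \emph{table} of states $x_n^\Delta$ and scalars $u_n=u(x_n^\Delta,z_n^\Delta)$. Each entry costs at most one sample and one density evaluation of $p_Z$.

Fix $\delta\in(0,1)$ and an inflation parameter $\theta\in(0,1]$. Define
\begin{gather*}
\eta=\frac{4B}{\theta N}\log\frac{8|\A|N^2}{\delta},\qquad
\hat\mu_\lambda(x,a)=\frac1N\sum_{n=1}^N\frac{p_T(x_n^\Delta\mid x,a)}{Q_0(x_n^\Delta)}\phi_\lambda(u_n),\\
\tilde\mu_\lambda=(1+\theta)(\hat\mu_\lambda+\eta),\qquad
\tilde m_\lambda=\min\{\tilde\mu_0/2,\tilde\mu_\lambda\}.
\end{gather*}
Define $\tilde\Gamma_s$, $\tilde\psi_i$ and $\tilde\Psi^\pi$ by \eqref{eq:update} and \eqref{eq:psi}, with $\tilde m$ in place of $m$ and the table held fixed.

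\section{Convergence Guarantees}

A planner may use the table to choose its policy, so the guarantee should cover all policies on one event. The initial belief is fixed independently of the table.

\begin{theorem}[Uniform instance-optimal certificate]\label{thm:main}
Assume i and ii, and let $\A$ be finite. With probability at least $1-\delta$ over the table, every policy $\pi$ satisfies
\begin{align}
|V^{\pi,p_Z}-V^{\pi,q_Z}|&\le\tilde\Psi^\pi+RL\eta,\label{eq:main1}\\
\tilde\Psi^\pi&\le430\,\Psi_*^\pi+18RL\eta.\label{eq:main2}
\end{align}
On the same event, \eqref{eq:schedule} holds for all schedules and stopping times with $\tilde m$ in place of $m$ and $L\eta$ added to its right side.

For an arbitrary action space, these conclusions hold for any one policy fixed before the table is drawn, with $|\A|$ replaced by $1$ in $\eta$.
\end{theorem}

For fixed $\theta$, we have $L\eta\le\varepsilon$ once $N$ is of order $(LB/\varepsilon)\log(LB|\A|/(\varepsilon\delta))$. No dimension or covering number of the state or observation space appears.

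Uniformity also gives a guarantee for the lower bound policy considered in \cite{LBI}. Suppose $\hat\pi$ maximizes $V^{\pi,q_Z}-\tilde\Psi^\pi$ over any class of policies. Applying \eqref{eq:main1} to $\hat\pi$ and \eqref{eq:main2} to a competitor $\pi$ in the class gives
\[
V^{\hat\pi,p_Z}\ge V^{\pi,q_Z}-\tilde\Psi^\pi-RL\eta\ge V^{\pi,p_Z}-431\Psi_*^\pi-19RL\eta.
\]

It remains to estimate the expectations online. A \emph{particle simulation} starts with $C\ge1$ independent, equally weighted samples from $b_0$. It chooses actions by applying $\pi$ to the simulated history. After each action it propagates all particles and draws an observation from $\sum_jw^jq_Z(\cdot\mid x^j)$, using the propagated particles as in \cite[Definition 4]{KI}. It multiplies the weights by the likelihoods and normalizes them. It may then resample by any rule that preserves the weighted empirical measure in conditional expectation. The case $C=1$ is an ordinary rollout.

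\begin{lemma}\label{lem:particles}
For every $C\ge1$, $s\le L$ and bounded measurable $h$,
\[
\E\sum_{j=1}^Cw_s^j\,h(x_{0:s}^j,z_{1:s},a_{0:s})=\E_qh(x_{0:s},z_{1:s},a_{0:s}).
\]
\end{lemma}

Let $\hat V^\pi$ and $\hat\Psi^\pi$ be the averages, over $n$ independent simulations, of
\[
\sum_{i=0}^L\gamma^i\sum_jw_i^jr_i(x_i^j,a_i)
\qquad\text{and}\qquad
\sum_{i=1}^LR_i\sum_jw_i^j\tilde\psi_i^j,
\]
where $\tilde\psi_i^j$ is computed along the path of particle $j$.

\begin{corollary}\label{cor:joint}
Assume i and ii, and let $\A$ be finite. Let any planner, possibly using the table, propose $J$ policies. Evaluate each with $n$ fresh simulations, and put $\epsilon_n=\sqrt{\log(4J/\delta)/(2n)}$. With probability at least $1-2\delta$, every proposed policy satisfies
\begin{align*}
|V^{\pi,p_Z}-\hat V^\pi|&\le\hat\Psi^\pi+R(L\eta+3\epsilon_n),\\
\hat\Psi^\pi&\le430\,\Psi_*^\pi+R(18L\eta+2\epsilon_n).
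\end{align*}
\end{corollary}

The first inequality has the form of \cite[Corollary 3]{LBI}. The second has no counterpart there. That paper also excludes resampling and assumes a bound $d_\infty^{\max}$ on normalized likelihoods. We need neither condition, for the elementary reason that fresh simulations are unbiased. We make no claim about the cost of finding a good policy.

The offline sample size is optimal up to the logarithm, even if the certificate must be small only when the models agree.

\begin{theorem}\label{thm:lower}
Let $L,B$ be positive integers and $0<\varepsilon\le1/4$. There are transition, reward and simplified models satisfying i and ii, with $R=1$ and $|\A|=2B$, for which the following holds. Suppose a randomized procedure reads $p_Z(\cdot\mid x)$ at no more than $N$ adaptively chosen states and outputs numbers $c(\pi)$ such that:
\begin{enumerate}
\item[(a)] for every $p_Z$, with probability at least $2/3$, all $\pi$ satisfy $|V^{\pi,p_Z}-V^{\pi,q_Z}|\le c(\pi)$;
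\item[(b)] if $p_Z=q_Z$, then with probability at least $2/3$, all $\pi$ satisfy $c(\pi)\le\varepsilon$.
\end{enumerate}
Then $N\ge LB/(12\varepsilon)$.
\end{theorem}

\section{Implementation and Examples}\label{sec:examples}

\subsection{Implementation of the Bound}

Each particle stores $\tilde\Gamma_s$ alongside its state. Update \eqref{eq:update} is a monotone scalar problem and can be solved by bisection. The $N$ transition weights are computed once per update, and each bisection step takes $O(N)$ arithmetic operations. The update evaluates neither observation model.

In both examples below, $L\ge2$, $\gamma=1$, and the only reward is a terminal reward in $[-\frac12,\frac12]$.

\subsection{A Small Bias Together With Rare Outliers}

Let $\beta=L^{-3/2}$ and $\zeta=L^{-2}$. At every state, take the following distributions on four symbols:
\[
p_Z=\Big((1-\zeta)\tfrac{1+\beta}2,\ (1-\zeta)\tfrac{1-\beta}2,\ \zeta,\ 0\Big),\qquad
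q_Z=\Big((1-\zeta)\tfrac{1-\beta}2,\ (1-\zeta)\tfrac{1+\beta}2,\ 0,\ \zeta\Big).
\]
Then $u=1$ with probability $\zeta$, and $u=\beta$ otherwise. Hence $\Phi^\pi\ge L\beta=L^{-1/2}$.

Each trajectory law gives mass $1-(1-\zeta)^L\ge1/(2L)$ to a null set of the other. Their Hellinger distance $\|\sqrt{d\Prob_p}-\sqrt{d\Prob_q}\|_2$ is therefore at least $L^{-1/2}$, and both KL divergences are infinite.

In contrast, $m_\lambda\le2(1+1/\lambda)\beta^2+2\zeta$. Theorem~\ref{thm:schedule} with $\lambda_s=4/L$ bounds the gap of every lift by $3/L+2/L^2$. Theorem~\ref{thm:opt} gives $\Psi^\pi=O(1/L)$, which improves on both the TV and Hellinger bounds by a factor of order $\sqrt L$.

\subsection{The Logarithm in \eqref{eq:log} Is Necessary}

Let observations be signs, uniform under $q_Z$. The policy moves from state $0$ through states $1,\dots,L$ until it first sees a minus. It then enters an absorbing state where the models agree. Put $\beta=2^{-L}$, $h_0=1$ and $h_s=1+2^{s-1}\beta$ for $s\ge1$, and let $p_Z(+\mid s)=h_s/(2h_{s-1})$.

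For $s\ge2$ we have $p_Z(-\mid s)=1/(2h_{s-1})$, so a minus at state $s$ returns the trajectory likelihood ratio to $1$. The final ratio is below $1$ only if the first sign is a minus. Thus $T_L=\beta/2$.

Under $\Prob_q$, state $s$ is the last nonabsorbing state with probability at least $2^{-s}$. Its local TV distance is at least $2^{s-4}\beta$ for $s\ge2$. Inequality \eqref{eq:lift} in the appendix now gives $\Psi_*^\pi\ge(L-1)\beta/16$. This is of order $T_L\log(e/T_L)$, so no valid bound that is unchanged by lifting can remove the logarithm.

\section{Conclusion}

A table of $\tilde O(LB/\varepsilon)$ states, with one scalar per state, certifies a simplified observation model for all policies. The certificate is optimal up to a constant and the sampling error, and the table size is optimal up to a logarithm. Optimality is relative to local bounds that use rewards through their ranges; further reward structure can give smaller bounds. The constants have not been optimized, and we have not evaluated the method experimentally.

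\appendix
\section{Proofs}

\subsection{Lemma \ref{lem:potential}}

\begin{proof}
(a) The function $1-\ell W_\lambda(g)$ is nonincreasing in $g$, so $f_\lambda(\ell)=\max_{g\in[0,1]}\int_0^g(1-\ell W_\lambda)$. Substituting $y=\int_0^gW_\lambda$ gives
\[
f_\lambda(\ell)=\max_{y\in[0,1]}\{K_y(\lambda)/\lambda-\ell y\},\qquad K_y(\lambda)=\log(1-y+ye^\lambda),
\]
where the quotient is $y$ at $\lambda=0$. The derivative $K_y''$ is a Bernoulli variance, so it lies in $[0,1/4]$. Therefore
\[
\frac{d}{d\lambda}\frac{K_y(\lambda)}{\lambda}=\frac1{\lambda^2}\int_0^\lambda tK_y''(t)\,dt\in[0,1/8].
\]
Together with $f_0(\ell)=(1-\ell)_+$, this proves (a).

(b) Write $\nu=\nu_{x,a}$ and $G(y)=\E(1-y\rho)_+-(1-y)_+$. We must bound $\int_0^1G(\ell W_\lambda(g))\,dg$. Since $(1-y\rho)_+\le(1-y)_++(1-\rho)_+$,
\[
G(y)\le\E(1-\rho)_+=\mu_0/2.
\]
This settles $\lambda=0$. It remains to prove the bound $\mu_\lambda$ for $\lambda>0$. As $G(0)=0$, we may assume $\ell>0$.

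The original and simplified one-step laws have densities $1+v$ and $1-v$ with respect to $\nu$. Using $\E_\nu v=0$, we obtain
\[
G(e^t)=\begin{cases}
\E_\nu\big(e^t(1+v)-(1-v)\big)_+,&t\le0,\\
\E_\nu\big((1-v)-e^t(1+v)\big)_+,&t>0.
\end{cases}
\]
The first integrand vanishes unless $v>0$, and the second vanishes unless $v<0$. For fixed $v$, only one half-line of $t$ therefore contributes. On that half-line the integrand is at most
\[
\big(1+u-e^{|t|}(1-u)\big)_+\le\big(2u-|t|(1-u)\big)_+.
\]
For uniform $g$, the variable $t=\log(\ell W_\lambda(g))$ is uniform on an interval of length $\lambda$. The average of the integrand over $g$ is thus at most
\[
\min\Big\{2u,\frac{2u^2}{\lambda(1-u)}\Big\}\le\phi_\lambda(u).
\]
For the last inequality, note that $\phi_\lambda(u)=2u$ if $u\ge\lambda/(1+\lambda)$, and that otherwise $1/(1-u)\le1+\lambda$. Integrating against $\nu$ completes the proof.
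\end{proof}

\subsection{Theorem \ref{thm:schedule}}

\begin{proof}
Under $\Prob_q$, let $\ell_0=1$ and $\ell_s=\prod_{k=1}^sp_Z(z_k\mid x_k)/q_Z(z_k\mid x_k)$. The transition and policy kernels are common to both laws, so $T_i=\E_q(1-\ell_i)_+$. This identity does not require absolute continuity. Since $\lambda_s$ is $\F_{s-1}$-measurable, Lemma~\ref{lem:potential} gives
\[
\E_q[f_{\lambda_s}(\ell_s)\mid\F_{s-1}]-f_{\lambda_{s-1}}(\ell_{s-1})
\le\frac{\lambda_s-\lambda_{s-1}}8+m_{\lambda_s}(x_{s-1},a_{s-1}).
\]
Multiply by the $\F_{s-1}$-measurable indicator $\one\{\sigma\ge s\}$, take expectations and sum. As $f_0(1)=0$,
\[
\E_qf_{\lambda_\sigma}(\ell_\sigma)\le\E_q\Big[\lambda_\sigma/8+\sum_{s=1}^\sigma m_{\lambda_s}(x_{s-1},a_{s-1})\Big].
\]
Finally, $(1-\ell_i)_+\le f_{\lambda_\sigma}(\ell_\sigma)+\one\{\sigma<i\}$.
\end{proof}

\subsection{Corollary \ref{cor:valid}}

\begin{proof}
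Take $\lambda_s=4\Gamma_s$ and $\sigma=\max\{s\le i:\Gamma_s<1\}$. This is a stopping time because $\{\sigma\ge s\}=\{\Gamma_s<1\}\in\F_{s-1}$ for $1\le s\le i$. For $s\le\sigma$, update \eqref{eq:update} gives $m_{\lambda_s}(x_{s-1},a_{s-1})=(\Gamma_s-\Gamma_{s-1})/2$. The integrand in \eqref{eq:schedule} is therefore $\Gamma_\sigma+\one\{\Gamma_i=1\}\le\psi_i$. Now apply \eqref{eq:gap}.
\end{proof}

\subsection{Theorem \ref{thm:opt}}

We first compare the self-tuned sequence with a square function.

\begin{lemma}\label{lem:compare}
Let $(\mathcal G_s)$ be a filtration and let $d_s\in[0,1]$ be adapted. Put $Y_s=(\sum_{k=1}^sd_k^2)^{1/2}$. Let $0=\Gamma_0\le\dots\le\Gamma_i\le1$, with $\Gamma_s$ being $\mathcal G_{s-1}$-measurable. Suppose that a constant $\kappa\ge0$ and random variables $e_s\ge0$ satisfy
\[
\Gamma_s-\Gamma_{s-1}\le\kappa\,\E[\phi_{4\Gamma_s}(d_s)\mid\mathcal G_{s-1}]+e_s.
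\]
Then $\E\Gamma_i\le(4.4\kappa+2.5)\,\E\min\{Y_i,1\}+\E\sum_{s=1}^ie_s$.
\end{lemma}

\begin{proof}
Let $A_s=\{Y_{s-1}\le\frac25\Gamma_s\}\in\mathcal G_{s-1}$. Since $\Gamma_s\le1$, the definition of $\phi$ gives
\[
\tfrac45\Gamma_s\,\phi_{4\Gamma_s}(d_s)\le2d_s^2,\qquad d_s\,\phi_{4\Gamma_s}(d_s)\le2d_s^2.
\]
On $A_s$ we have $Y_s+Y_{s-1}\le\frac45\Gamma_s+d_s$. Adding the two inequalities and using $d_s^2=Y_s^2-Y_{s-1}^2$ shows that $\phi_{4\Gamma_s}(d_s)\le4(Y_s-Y_{s-1})$ on $A_s$. Also $Y_s\le\sqrt{1.16}<1.1$ there. Consequently,
\[
\sum_{s=1}^i\one_{A_s}\phi_{4\Gamma_s}(d_s)\le4\min\{Y_i,1.1\}\le4.4\min\{Y_i,1\}.
\]
Multiplying the hypothesis by $\one_{A_s}$ and taking expectations gives
\[
\E\sum_{s=1}^i\one_{A_s}(\Gamma_s-\Gamma_{s-1})\le4.4\kappa\,\E\min\{Y_i,1\}+\E\sum_{s=1}^ie_s.
\]
If some $A_s$ fails, let $k\le i$ be the last such index. The increments at failing indices sum to at most $\Gamma_k\le\min\{2.5Y_i,1\}\le2.5\min\{Y_i,1\}$. Add the two contributions.
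\end{proof}

The next lemma is a product-measure estimate of the kind in \cite{AKVZ,Smirnov}. We prove it to obtain an explicit constant.

\begin{lemma}\label{lem:product}
Let $p_s,q_s$ be densities for $1\le s\le i$. Draw $y_s\sim(p_s+q_s)/2$ independently, and put $v_s=\frac{p_s-q_s}{p_s+q_s}(y_s)$. Then
\[
\E\min\{\|v\|_2,1\}\le4\sqrt2\,\TV\Big(\bigotimes_sp_s,\bigotimes_sq_s\Big).
\]
\end{lemma}

\begin{proof}
Call the TV distance $D$. Swap $p_s$ and $q_s$ on any set of coordinates. The new distance is at most the sum of the distances on that set and on its complement, and hence at most $2D$. Averaging over a uniformly random set gives $\E\,b(|v_1|,\dots,|v_i|)\le2D$, where
\[
b(u)=\tfrac12\E_\xi\Big|\prod_s(1+\xi_su_s)-\prod_s(1-\xi_su_s)\Big|
\]
and the $\xi_s$ are independent uniform signs.

We use Khintchine's inequality $\E|\sum_s\xi_st_s|\ge\|t\|_2/\sqrt2$ \cite{Szarek}. If $\|u\|_2\le1/\sqrt2$, then
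\[
b(u)=\prod_s\sqrt{1-u_s^2}\ \E_\xi\Big|\sinh\sum_s\xi_s\operatorname{artanh}u_s\Big|
\ge\sqrt{1-\|u\|_2^2}\,\frac{\|u\|_2}{\sqrt2}\ge\frac{\|u\|_2}2.
\]
The quantity $b(u)$ is the TV distance between vectors of independent signs with means $u$ and $-u$. Multiplying each coordinate by an independent sign of mean $c\in[0,1]$ shows that $b(cu)\le b(u)$. Hence $b(u)\ge\min\{\|u\|_2,1\}/(2\sqrt2)$ for all $u\in[0,1]^i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
In a lift, $m_\lambda$ at a state-action pair equals $m_\lambda$ at its image. Every lift therefore has the same $\Psi^\pi$. Applying Corollary~\ref{cor:valid} to each lift gives $\Psi_*^\pi\le\Psi^\pi$.

\emph{A lift with a large gap.}
Let the observation be a pair $(z_s,y_s)$. Its original law is $q_Z(\cdot\mid x_s)\otimes p_Z(\cdot\mid x_s)$, and its simplified law is $q_Z(\cdot\mid x_s)\otimes q_Z(\cdot\mid x_s)$. This preserves the profiles. The policy runs $\pi$ on the $z$ coordinates and plays $a_s'=(a_s,y_s)$, with a fixed dummy $y_0$. The state is $(x_{0:s},a'_{0:s-1})$, and $x_s$ evolves by $p_T$. Set the discounted reward to
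\[
c_i+R_i\one\Big\{\prod_{s=1}^ip_Z(y_s\mid x_s)>\prod_{s=1}^iq_Z(y_s\mid x_s)\Big\}.
\]
This is a function of the current state and action, so we have defined a lift. Under both models, $(x,z,a)$ has law $\Prob_q$, and the $y_s$ are conditionally independent given this trajectory. The indicator is the optimal test between their two conditional laws. Therefore
\begin{equation}\label{eq:lift}
\Psi_*^\pi\ge\sum_{i=1}^LR_iD_i,\qquad
D_i=\E_q\TV\Big(\bigotimes_{s=1}^ip_Z(\cdot\mid x_s),\bigotimes_{s=1}^iq_Z(\cdot\mid x_s)\Big).
\end{equation}

\emph{Comparison with this lift.}
Extend $\Prob_q$ by conditionally independent draws $y_s\sim\frac12(p_Z+q_Z)(\cdot\mid x_s)$. Put $d_s=u(x_s,y_s)$ and $\mathcal G_s=\F_s\vee\sigma(y_{1:s})$. Given $\mathcal G_{s-1}$, the pair $(x_s,y_s)$ has law $\nu_{x_{s-1},a_{s-1}}$. For every $\mathcal G_{s-1}$-measurable tolerance $\lambda$,
\begin{equation}\label{eq:tangent}
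\E[\phi_\lambda(d_s)\mid\mathcal G_{s-1}]=\mu_\lambda(x_{s-1},a_{s-1}),\qquad
\E\min\{Y_i,1\}\le4\sqrt2D_i.
\end{equation}
The inequality is Lemma~\ref{lem:product} applied conditionally on the trajectory. By \eqref{eq:update}, Lemma~\ref{lem:compare} applies with $\kappa=2$ and $e_s=0$. Thus $\E_q\psi_i\le2\cdot11.3\cdot4\sqrt2D_i\le128D_i$. Together with \eqref{eq:lift}, this proves \eqref{eq:opt}.

\emph{Comparison with the actual distance.}
The left inequality in \eqref{eq:log} follows from Corollary~\ref{cor:valid}. For the right inequality, work under $\bar\Prob=(\Prob_p+\Prob_q)/2$. Let $M_s$ be the density of $(\Prob_p-\Prob_q)/2$ with respect to $\bar\Prob$ on $\F_s$. This is a martingale with $M_0=0$ and $\bar\E|M_i|=T_i$.

Write $v_s=v(x_s,z_s)$. Given $\F_{s-1}$, the two models have posterior probabilities $(1\pm M_{s-1})/2$. Hence $(x_s,z_s)$ has conditional density $1+M_{s-1}v$ with respect to $\nu_{x_{s-1},a_{s-1}}$, and Bayes' rule gives
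\[
M_s-M_{s-1}=\frac{v_s(1-M_{s-1}^2)}{1+M_{s-1}v_s}.
\]
On $E_s=\{|M_{s-1}|\le\frac12\}$, the conditional density is at least $\frac12$ and $|v_s|\le2|M_s-M_{s-1}|$. Lemma~\ref{lem:compare} therefore applies to $(\F_s)$ with
\[
d_s=|v_s|\one_{E_s},\qquad\kappa=4,\qquad e_s=(\Gamma_s-\Gamma_{s-1})\one_{E_s^c}.
\]
Doob's maximal inequality gives $\bar\E\sum_{s=1}^ie_s\le\bar\Prob(\max_{s\le i}|M_s|>\frac12)\le2T_i$.

Burkholder's inequality \cite[Theorem 3.1]{Burk} states that the square function $S=(\sum_{s=1}^i(M_s-M_{s-1})^2)^{1/2}$ of a martingale satisfies $y\,\bar\Prob(S>y)\le3\bar\E|M_i|$ for all $y>0$. Since $Y_i\le2S$, for $T_i>0$ we get
\[
\bar\E\min\{Y_i,1\}\le T_i+\int_{T_i}^1\frac{6T_i}y\,dy\le6T_i\log(e/T_i).
\]
If $T_i=0$, then $Y_i=0$ almost surely. In either case, $\bar\E\Gamma_i\le(20.1\cdot6+2)T_i\log(e/T_i)$. Finally, $\Prob_q\le2\bar\Prob$ and $\psi_i\le2\Gamma_i$ give $\E_q\psi_i\le500T_i\log(e/T_i)$.
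\end{proof}

\subsection{Theorem \ref{thm:main}}

\begin{proof}
Put $\iota=\log(8|\A|N^2/\delta)\ge2$, so that $\eta/2=2B\iota/(\theta N)\ge4/N$. Call $(x,a)$ \emph{good} if
\begin{equation}\label{eq:good}
\mu_\lambda(x,a)\le\tilde\mu_\lambda(x,a)\le4\mu_\lambda(x,a)+4\eta\qquad\text{for all }\lambda\in[0,4],
\end{equation}
and \emph{bad} otherwise. By continuity in $\lambda$, this condition is jointly measurable in the pair and the table.

\emph{A fixed pair is rarely bad.}
Fix $(x,a)$ and $\lambda$. The summands $X$ of $\hat\mu_\lambda$ are independent, lie in $[0,2B]$ and have mean $\mu_\lambda$. Convexity gives
\[
\E e^{tX/(2B)}\le\exp\big((e^t-1)\mu_\lambda/(2B)\big)\qquad(t\in\mathbb R).
\]
Apply Chernoff's method with $t=-\theta$ and $t=1$. Since $\theta/(1-e^{-\theta})\le1+\theta$ and $e-1\le2$, with probability at least $1-2e^{-\iota}$ we have
\begin{equation}\label{eq:chernoff}
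\mu_\lambda\le(1+\theta)(\hat\mu_\lambda+\eta/2),\qquad\hat\mu_\lambda\le2\mu_\lambda+\eta/2.
\end{equation}
The function $\lambda\mapsto\mu_\lambda$ is continuous and nonincreasing, with values in $[0,2]$. Choose a deterministic grid of at most $N+1$ points, including $0$ and $4$, whose consecutive $\mu$-values differ by at most $2/N$. Suppose \eqref{eq:chernoff} holds on this grid. As $\hat\mu_\lambda$ is also nonincreasing, comparison with the neighboring grid points gives, for all $\lambda$,
\[
\mu_\lambda\le(1+\theta)(\hat\mu_\lambda+\eta/2)+2/N\le\tilde\mu_\lambda,\qquad
\hat\mu_\lambda\le2\mu_\lambda+4/N+\eta/2\le2\mu_\lambda+\eta.
\]
These imply \eqref{eq:good}. A fixed pair is therefore bad with probability at most $2(N+1)e^{-\iota}\le\delta/(|\A|N)$.

\emph{No policy visits bad pairs often.}
Let $\mathcal B$ be the set of states at which some action is bad. The measure $\omega=b_0+(L-1)BQ_0$ has mass at most $LB$. Fubini's theorem gives $\E\,\omega(\mathcal B)\le LB\delta/N$. By Markov's inequality, $\omega(\mathcal B)\le LB/N\le L\eta$ with probability at least $1-\delta$.

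Fix such a table. Under every policy, the law of $x_s$ is at most $BQ_0$ for $s\ge1$, by assumption ii. Consequently, every policy satisfies
\begin{equation}\label{eq:visits}
\sum_{s=0}^{L-1}\Prob_q\big((x_s,a_s)\text{ is bad}\big)\le L\eta.
\end{equation}
For one fixed policy and arbitrary $\A$, use $\iota=\log(8N^2/\delta)$. The left side of \eqref{eq:visits} then has expectation at most $L\delta/N$ over the table, so \eqref{eq:visits} again holds with probability at least $1-\delta$. The rest of the proof uses only \eqref{eq:visits}.

\emph{Validity.}
Let $\tau$ be the first $s\ge0$ at which $(x_s,a_s)$ is bad, or $\infty$ if there is none. Given a schedule and a stopping time $\sigma\le i$, apply Theorem~\ref{thm:schedule} with $\min\{\sigma,\tau\}$. Every term of the sum uses a good pair, where $m\le\tilde m$. Replacing $\min\{\sigma,\tau\}$ by $\sigma$ can only increase the first two terms. Also,
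\[
\one\{\min\{\sigma,\tau\}<i\}\le\one\{\sigma<i\}+\one\{\tau<i\},
\]
and $\Prob_q(\tau<i)\le L\eta$ by \eqref{eq:visits}. This proves the assertion about schedules. The choices in the proof of Corollary~\ref{cor:valid}, made with $\tilde\Gamma$, now give $T_i\le\E_q\tilde\psi_i+L\eta$. Inequality \eqref{eq:main1} follows from \eqref{eq:gap}.

\emph{Optimality.}
By \eqref{eq:update}, \eqref{eq:good} and $\tilde\Gamma_s\le1$,
\[
\tilde\Gamma_s-\tilde\Gamma_{s-1}\le8\mu_{4\tilde\Gamma_s}(x_{s-1},a_{s-1})+8\eta+\one\{(x_{s-1},a_{s-1})\text{ is bad}\}.
\]
Apply Lemma~\ref{lem:compare} with $\kappa=8$, using \eqref{eq:tangent} and \eqref{eq:visits}. We obtain
\[
\E_q\tilde\psi_i\le2\big(37.7\cdot4\sqrt2D_i+9L\eta\big)\le430D_i+18L\eta.
\]
Multiplying by $R_i$, summing and using \eqref{eq:lift} proves \eqref{eq:main2}.
\end{proof}

\subsection{Lemma \ref{lem:particles}}

\begin{proof}
The identity holds at $s=0$. Given the propagated particles at time $s$, the observation has density $\sum_kw_{s-1}^kq_Z(z\mid x_s^k)$. This cancels the normalizer of the new weights. Conditional on the simulation through time $s-1$, the expected weighted sum is therefore
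\[
\sum_jw_{s-1}^j\,\bar h(x_{0:s-1}^j,z_{1:s-1},a_{0:s-1}),
\]
where $\bar h$ integrates $h$ over $x_s\sim p_T$, $z_s\sim q_Z$ and $a_s\sim\pi$. Resampling preserves this expectation. Apply the induction hypothesis to $\bar h$.
\end{proof}

\subsection{Corollary \ref{cor:joint}}

\begin{proof}
Condition on the table and the proposed policies. By Lemma~\ref{lem:particles}, the two outputs of a simulation have means $V^{\pi,q_Z}$ and $\tilde\Psi^\pi$. They lie in intervals of lengths $R$ and $2R$. Hoeffding's inequality and a union bound over $2J$ averages give, with probability at least $1-\delta$,
\[
|\hat V^\pi-V^{\pi,q_Z}|\le R\epsilon_n,\qquad|\hat\Psi^\pi-\tilde\Psi^\pi|\le2R\epsilon_n
\]
for all proposed policies. Combine these inequalities with Theorem~\ref{thm:main}.
\end{proof}

\subsection{Theorem \ref{thm:lower}}

\begin{proof}
Let $\mathcal X=[0,1)$, with $b_0$ and $Q_0$ uniform, and divide it into $B$ equal blocks. An action is a pair $(j,t)\in\{1,\dots,B\}\times\{0,1\}$. It draws the next state uniformly from block $j$, so $p_T\le BQ_0$. Take $\gamma=1$, terminal reward $t$ and no other reward. Let $q_Z$ be uniform on $[0,1]$ at every state.

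Divide each block into $k=\lceil L/(4\varepsilon)\rceil\le L/(2\varepsilon)$ equal cells. When $p_Z=q_Z$, some cell is queried with probability at most $N/(Bk)$. Suppose it lies in block $j$. Define an alternative $p_Z$ that is uniform on $(1,2]$ on this cell and equals $q_Z$ elsewhere.

Let $\pi$ always choose block $j$, with $t=1$ exactly when some observation has exceeded $1$. Its simplified value is zero. Its value under the alternative is
\[
1-(1-1/k)^L\ge1-e^{-L/k}\ge\frac L{L+k}\ge\frac{2\varepsilon}{1+2\varepsilon}>\varepsilon.
\]
Run the procedure on both models with the same random seed. The runs agree unless the chosen cell is queried. By (b), the run on the alternative outputs $c(\pi)\le\varepsilon$ with probability at least $2/3-N/(Bk)$. By (a), this probability is at most $1/3$. Hence $N\ge Bk/3\ge LB/(12\varepsilon)$.
\end{proof}

\end{document}
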